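# Bias Control in Synchronous Q-Learning: A Horizon Barrier for Snapshot Estimators and an Estimator That Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

With effective horizon $H=1/(1-\gamma)$, $Q$-Learning needs about $H^4/\varepsilon^2$ samples per state-action pair, whereas $H^3/\varepsilon^2$ is optimal. The gap is commonly attributed to overestimation. We ask, in the synchronous tabular setting, whether a better estimator of the maximum expected value can close it.

A *snapshot estimator* is a weighted mean of the current action-value estimates. Its weights are computed from their differences and variance estimates, by the same rule in all states. The Maximum, Double, Weighted, $T$- and $K$-Estimators are of this kind. For large $H$, $N\ge H^8$ iterations, and regular learning rates that end below $(H\log N)^{-C}$, we construct an MDP with Gaussian reward noise on which every snapshot estimator yields a greedy policy with loss at least of order $H^2/\sqrt N$. The bound survives tail averaging and any finite-precision tuning of the estimator, even by a tuner that knows the MDP.

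We then give the estimator a memory and leave the $Q$-Learning update unchanged. Up to logarithms, the resulting algorithm attains the optimal error $H^{3/2}/\sqrt N$, for action-values once $N\gtrsim H^3$ and for the greedy policy once $N\gtrsim H^4$.

**Keywords:** maximum expected value, $Q$-learning, estimation bias, two-sample testing, sample complexity

## 1. Introduction

The target of $Q$-Learning (Watkins and Dayan, 1992) contains a maximum of noisy estimates, which is biased upwards. A long line of work replaces it by another estimator of the maximum expected value (MEV). The Double Estimator (DE; van Hasselt, 2010) and the Weighted Estimator (WE; D'Eramo et al., 2016) are well-known alternatives to the Maximum Estimator (ME).

Waltz and Okhrin (2024) added the $T$-Estimator (TE) and $K$-Estimator (KE), whose bias is steered by a significance level or a kernel. They also tune the significance level online so that the average bias vanishes. They observe that this need not maximize the return, and they ask whether one scalar parameter is too coarse.

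There is a natural test for this research programme. After $N$ samples per state-action pair, the worst-case error of $Q$-Learning is $H^2/\sqrt N$ up to logarithms (Li et al., 2024), while the optimal error is $H^{3/2}/\sqrt N$ (Azar et al., 2013). The gap disappears when there is only one action, and it is read as the cost of overestimation (Chen et al., 2026). Can an estimator of the MEV recover this cost?

We give a two-part answer for synchronous tabular learning.

1. **Snapshot estimators cannot.** Theorem 1 proves the lower bound $H^2/\sqrt N$ for every measurable weighting rule based on current differences and variance estimates, with one or two tables. It bounds the return of the greedy policy and permits tail averaging and finite-precision adaptive tuning. It assumes a long run and regular learning rates whose final value is small.

2. **An estimator with memory can.** Theorem 2 shows that ordinary $Q$-Learning, with a suitable constant learning rate and an averaged output, attains the optimal rate up to logarithms when its target uses the *Cumulative Estimator* (CE). The CE is again a weighted mean of the current estimates, but its weights also use their past differences. No mini-batches, epochs or control variates are needed.

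To our knowledge, no lower bound of this order was known for Double $Q$-Learning or for the other bias-controlled variants named above. The telescoping idea behind the CE comes from Azar et al. (2011, 2012) and Kozuno et al. (2022). Section 6 explains what is new in our use of it.

Section 2 defines the problem and the class of estimators. Section 3 states the lower bound, and Section 4 introduces the CE. Section 5 discusses the results, Section 6 reviews related works, and Section 7 concludes. The two theorems are proved in the appendices.

## 2. Estimating the Maximum Expected Value in Q-Learning

### 2.1 Problem Definition

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$ and discount factor $\gamma=1-1/H$. The mean rewards $r(s,a)$ lie in $[-1,1]$, and the reward noise is 1-sub-Gaussian. We write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. The optimal values are $Q^*$ and $V^*$. The *loss* of a policy $\pi$ is the expectation of $V^*(s)-V^\pi(s)$ under the initial distribution.

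At each step $t=1,\dots,N$, every pair $(s,a)$ receives an independent sample $(r_t,s'_t)$. The algorithm keeps one or two tables $Q^k$, initialized at zero. Step $t$ updates table $k_t$ and evaluates table $j_t$:

- With one table, $k_t=j_t=1$.
- With two tables, $k_t$ is an independent fair coin and $j_t$ is the other table.

Given estimates $V_t(s)$ of the MEV, the target is $y_t=r_t+\gamma V_t(s'_t)$. For $k=k_t$, each entry and its variance estimate are updated with learning rate $\tau_t\in(0,1]$:

$$
Q^k_t=(1-\tau_t)Q^k_{t-1}+\tau_ty_t,\qquad
v^k_t=(1-\tau_t)\big[v^k_{t-1}+\tau_t(y_t-Q^k_{t-1})^2\big]. \tag{1}
$$

All variance estimates start from a common value $v_0$. This is the variance update used by Waltz and Okhrin (2024).

### 2.2 Snapshot Estimators

The *snapshot* $I_t(s)$ consists of all differences $Q^k_t(s,a)-Q^k_t(s,a')$ and all variance estimates $v^k_t(s,a)$ at state $s$. A *snapshot estimator* has the form

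$$
V_t(s)=\sum_{a}g_t\big(a\mid I_{t-1}(s),\,k_1,\dots,k_t,\,U_t(s)\big)\,Q^{j_t}_{t-1}(s,a). \tag{2}
$$

Here $g_t$ is any measurable map into the probability vectors on $\mathcal A$, and the $U_t(s)$ are independent uniform random seeds. The rule may change with time, but it is the same in all states.

The ME and DE put all weight on an action that maximizes table $k_t$. The WE, TE and KE compute their weights from differences and standard errors. The effective sample size in these standard errors depends only on the learning rates and coins, so all five estimators have the form (2).

More generally, with one table, (2) contains every function of the current entries and variance estimates that commutes with adding a constant to the entries and lies between the smallest and largest entry. Softmax and mellowmax (Asadi and Littman, 2017) are examples.

### 2.3 Adaptive Bias Control

Let $\mathcal G$ be a set of at most $2^B$ rule sequences $(g_1,\dots,g_N)$. It may depend on the MDP but not on the run. A *$B$-bit tuner* selects an element of $\mathcal G$ in any way whatsoever. It may use the true MDP, additional roll-outs, and all past and future samples.

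For example, a TE whose significance level is stored in 64 bits and adjusted after every step has $B=64N$. This includes the tabular counterpart of the adaptive scheme of Waltz and Okhrin (2024).

## 3. A Barrier for Snapshot Estimators

**Theorem 1.** *There are absolute constants $c,C_0>0$ with the following property. Let $B\ge0$ and assume:*

1. *$H\ge C_0$ and $N\ge H^8$.*
2. *The learning rates are deterministic, $\tau_t$ is non-increasing, and $t\tau_t$ is non-decreasing.*
3. *$\tau_N\le(H\log N)^{-C_0}$.*

*Then there is an MDP with two actions, at most $C_0H(B+1)$ states, and deterministic or unit-variance Gaussian rewards, for which the following holds. Take any snapshot estimator with any $B$-bit tuner. Let $\hat Q$ be any fixed convex combination of the tables $Q^k_t$ with $N/2\le t\le N$, and let $\hat\pi$ be greedy for $\hat Q$. With probability at least $0.9$,*

$$
\operatorname{loss}(\hat\pi)\ge c\,\frac{H^2}{\sqrt N}
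\qquad\text{and}\qquad
\|\hat Q-Q^*\|_\infty\ge c\,\frac{H^2}{\sqrt N}.
$$

*Proof.* See Appendix A. ∎

The learning rates may depend on $H$ and $N$. Condition 2 covers constant, polynomial and rescaled linear schedules. For a fixed non-increasing schedule with $\sum_t\tau_t^2<\infty$, Condition 3 holds for all large $N$.

The proof rests on the following mechanism. Suppose the values of two actions lie $\Delta$ above and below their mean, and the table entries have standard error $\sigma\gg\Delta$. Compared with a tie, the MEV is larger by $\Delta$. The expectation of a snapshot estimator, averaged over the two orderings of the actions, changes by only $O(\Delta^2/\sigma)$. Its biases at a tie and at a near-tie therefore differ by about $\Delta$. Tuning can move both biases, but it cannot remove their difference.

Along a chain of states, these differences add up to order $H\Delta$. Rare transitions make $\sigma^2$ of order $H\tau_N$, and forgetting the initialization requires $\tau_N\gtrsim H/N$. Taking $\Delta$ to be a small multiple of $\sigma$ gives $H^2/\sqrt N$.

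The main technical difficulty is that an arbitrary rule could encode messages in its targets and decode them at preceding states. A local limit theorem for the snapshot rules this out.

## 4. The Cumulative Estimator

### 4.1 Definition and Basic Properties

We now use one table and a constant learning rate $\tau$. For $\lambda\in(0,1]$, we keep the moving average

$$
\bar Q_t=(1-\lambda)\bar Q_{t-1}+\lambda Q_t,\qquad \bar V_t(s)=\max_a\bar Q_t(s,a),
$$

with $\bar Q_{-1}=\bar Q_0=0$. The CE penalizes each action by its accumulated deficit against the leading action:

$$
V_{t+1}(s)=\max_a\Big\{Q_t(s,a)-\tfrac{1-\lambda}{\lambda}\big[\bar V_{t-1}(s)-\bar Q_{t-1}(s,a)\big]\Big\}. \tag{3}
$$

CE-$Q$-Learning is the update of $Q$ in (1) with the estimator (3). It returns $\bar Q_N$. The choice $\lambda=1$ gives the ME.

**Lemma 1.** *The CE satisfies $\min_aQ_t(s,a)\le V_{t+1}(s)\le\max_aQ_t(s,a)$ and*

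$$
\bar V_t=(1-\lambda)\bar V_{t-1}+\lambda V_{t+1}. \tag{4}
$$

*Proof.* The penalties in (3) are non-negative and one of them is zero, which gives the bounds. Multiplying (3) by $\lambda$ and adding $(1-\lambda)\bar V_{t-1}$ gives (4). ∎

Thus the moving average of the estimates equals the maximum of the moving averages. For the ME it equals the moving average of the maxima, which is at least as large.

Let $\xi_t=y_t-r-\gamma PV_t$ be the sampling noise.

**Lemma 2.** *For $t\ge0$,*

$$
\bar Q_t=(1-\tau)\bar Q_{t-1}+\tau\big(r+\gamma P\bar V_{t-1}+e_t\big),\qquad
e_t=\sum_{u=1}^t\lambda(1-\lambda)^{t-u}\xi_u-(1-\lambda)^tr. \tag{5}
$$

*Proof.* We have $Q_u=(1-\tau)Q_{u-1}+\tau(r+\gamma PV_u+\xi_u)$. Multiply by $\lambda(1-\lambda)^{t-u}$, sum over $1\le u\le t$, and use $Q_0=0$ and (4). For $t=0$, both sides vanish. ∎

The averaged table therefore follows damped value iteration at speed $\tau$, while its noise is averaged over $1/\lambda$ steps. With a snapshot estimator, the learning rate alone sets both time scales.

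### 4.2 Sample Complexity

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider any MDP as in Section 2.1. Let $N\ge3$, $\delta\in(0,1)$ and $L=\log(|\mathcal S||\mathcal A|N/\delta)$, and assume:*

1. *$\lambda=4\log(N)/N$.*
2. *$H\lambda\le\tau\le c/(H^2L)$.*

*Then, with probability at least $1-\delta$, CE-$Q$-Learning satisfies*

$$
\|\bar Q_N-Q^*\|_\infty\le C\,\frac{H^{3/2}L}{\sqrt N}.
$$

*If also $\tau\ge H^2\lambda$, the same bound holds on this event for $\|V^*-V^\pi\|_\infty$, where $\pi$ is greedy for $\bar Q_N$.*

*Proof.* See Appendix B. ∎

Admissible learning rates exist once $N\gtrsim H^3L^2$ for the values and $N\gtrsim H^4L^2$ for the policy. The rate matches the lower bound of Azar et al. (2013) up to logarithms.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $H\ge C$, $N\ge H^C$, $B\le N^2$, $\lambda=4\log(N)/N$ and $\tau_t=H^2\lambda$. There is one MDP on which each of the following holds with probability at least $0.9$:*

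- *Any given snapshot estimator with a $B$-bit tuner and an output as in Theorem 1 has loss at least $cH^2/\sqrt N$.*
- *The CE has loss at most $CH^{3/2}\log(N)/\sqrt N$.*

*Proof.* For large $C$, the conditions of Theorem 1 hold. Its MDP has $L=O(\log N)$ for $\delta=0.1$, so the conditions of Theorem 2 hold as well. ∎

When $N$ is polynomial in $H$, the two losses differ by a factor of order at least $\sqrt H/\log H$. Averaging the output cannot explain this, because Theorem 1 permits tail averaging and $\bar Q_N$ puts weight at most $N^{-2}$ on the first half of the run.

## 5. Discussion

1. *The sign of the bias is not the obstacle.* The ME overestimates, the DE underestimates, and the TE can do either. Theorem 1 applies to all of them. The damage comes from differences in bias between states that a snapshot cannot tell apart.

2. *Global calibration does not restore the optimal rate.* A tuner in Theorem 1 may aim at zero average bias or directly at the true return. Neither avoids the bound. This supports the suggestion of Waltz and Okhrin (2024) to control the bias locally, and the CE is one way of doing so.

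3. *Both theorems have restrictions.* They concern synchronous tabular learning. The exponent $C_0$ is large and not optimized, so Theorem 1 describes the high-accuracy regime. Its proof uses Gaussian reward noise. The form (2) does not include MaxMin $Q$-Learning (Lan et al., 2020), which compares entries across tables, or Self-correcting $Q$-Learning (Zhu and Rigotti, 2021), which uses the previous iterate.

## 6. Related Works

**Lower bounds.** The closest result to Theorem 1 is that of Li et al. (2024). They prove an $H^4$ lower bound for the value error of the last iterate with the ME. They use bounded rewards and need much weaker conditions on $N$ than we do. We borrow their device of creating large target variance through rare transitions. Peng (2026) gives related bounds for asynchronous $Q$-Learning.

The conflict between a smooth expectation and a kinked target is classical (Blumenthal and Cohen, 1968; Hirano and Porter, 2012). Zhang et al. (2024) show that ties can create a bias of order $\sqrt\tau$ in $Q$-Learning. Our contribution is a horizon bound that holds for all rules (2), for adaptive tuning, and for the return.

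**Double and averaged $Q$-Learning.** Xiong et al. (2020) and Zhao et al. (2021) give finite-time upper bounds for Double $Q$-Learning. Weng et al. (2020) compute its asymptotic mean squared error when the optimal policy is unique. Li et al. (2023) show that averaged $Q$-Learning is efficient on a fixed MDP under a regularity condition. This is compatible with Theorem 1, whose action gaps depend on $N$ and on the learning rates.

**Optimal algorithms.** The rate in Theorem 2 is also attained by model-based methods (Azar et al., 2013) and by variance reduction (Sidford et al., 2018; Wainwright, 2019). Jin et al. (2024) attain it on a wider range of $N$.

Targets that telescope as in (4) appear in Speedy $Q$-Learning (Azar et al., 2011), whose guarantee is $H^4/\varepsilon^2$, and in dynamic policy programming (Azar et al., 2012). Kozuno et al. (2022) use such targets in mini-batch value iteration and prove minimax optimality for a non-stationary policy. Theorem 2 shows that the device works within the single-sample update (1) and gives the optimal rate for the stationary greedy policy.

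## 7. Conclusion

In the regime of Theorem 1, no significance level, kernel or other snapshot rule removes the extra horizon factor of $Q$-Learning, even with finite-precision tuning. The factor can nevertheless be removed by changing the estimator of the MEV, provided it accumulates evidence separately in each state. Extensions to trajectory data and to function approximation remain open.

## Appendix A. Proof of Theorem 1

Put $\tau=\tau_N$ and $\Lambda_t=\sum_{u\le t}\tau_u$. The letters $c,C$ denote absolute constants that may change from line to line. Two further constants, $\eta\in(0,1)$ and $C_1\ge12800$, are fixed in Section A.5. Until then, $c$ and $C$ do not depend on them. The constant $C_0$ is chosen last, so $H$ is large and $\tau$ is below any required negative power of $H$.

For a table $k$ and a time $t$, define

$$
w_u=\tau_u\mathbb 1\{k_u=k\}\prod_{u<v\le t}\big(1-\tau_v\mathbb 1\{k_v=k\}\big),\quad 1\le u\le t,
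\qquad w_0=1-\sum_{u\ge1}w_u .
$$

We suppress $k$ and $t$ in this notation. With $y_0=0$, induction in (1) gives, for every real $M$,

$$
Q^k_t=\sum_{u\ge0}w_uy_u,\qquad
v^k_t=w_0v_0+\sum_{u\ge0}w_u(y_u-M)^2-(Q_t^k-M)^2. \tag{A.1}
$$

A *sink* is an absorbing state with two identical actions and a deterministic reward. Its two entries agree in each table, so its estimate $V_t$ does not depend on the rule.

### A.1 Small Learning Rates

Suppose $\Lambda_N<(H/16)\log N$. Consider a sink with reward $1/H$, whose value is 1. At step $t$, the smallest distance of its entries from 1 is multiplied by at least $1-\tau_t/H$. Its entries therefore never exceed
$$1-e^{-2\Lambda_N/H}\le1-N^{-1/8}.$$

Give the initial state two actions. The first has reward 0 and leads to this sink. The second has reward $\gamma(1-N^{-1/8}/2)$ and leads to a sink with reward 0. The second action is worse by $\gamma N^{-1/8}/2\ge cH^2/\sqrt N$, but it always has the strictly larger target.

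With probability at least $0.9$, every table has been updated by time $N/2$, and then $\hat\pi$ takes the second action. A wrong greedy choice forces a value error of at least half the action gap. This proves the theorem in this case.

From now on, assume $\Lambda_N\ge(H/16)\log N$.

### A.2 The Weights

Condition 2 gives $\Lambda_t\le t\tau_t(1+\log N)$. Hence

$$
t\tau_t\ge H/256\quad\text{whenever }\Lambda_t\ge\Lambda_N/8 . \tag{A.2}
$$

In particular, $N\tau\ge H/256$ and $1/\tau\le N$.

Let $t_1=\lceil N/4\rceil$. By Condition 2, $\Lambda_{t_1}\ge\Lambda_N/4$, and $\tau_t\le4\tau$ for $t\ge t_1$. Put $\nu=256/H$ and

$$
f_t=\min\big\{1,\ \sqrt\tau\,e^{\nu(\Lambda_{t_1}-\Lambda_t)_+}\big\}.
$$

We have $f_t=1$ exactly when $\Lambda_{t_1}-\Lambda_t\ge\log(1/\tau)/(2\nu)$, and this threshold is at most $\Lambda_N/32$. So there is a last time $t_0<t_1$ with $f_{t_0}=1$, and $\Lambda_{t_0}\ge\Lambda_N/8$.

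For $t\ge t_0$, Condition 2 and (A.2) give $\log(\tau_t/\tau_{t+1})\le1/t\le\nu\tau_t$. Summing up to $t_1$ yields

$$
\tau_t\le5\sqrt\tau f_t\quad(t>t_0),\qquad\text{and hence}\qquad\tau_t\le5f_t^2\quad\text{for all }t. \tag{A.3}
$$

Call a positive sequence $\varphi$ *$b$-slow* if it is constant on $\{0,\dots,t_0\}$ and $\varphi_u\le e^{b(\Lambda_t-\Lambda_u)}\varphi_t$ for $u\le t$. The sequence $f$ is $\nu$-slow.

Let $h_t\in[0,H]$ be the estimate $V_t$ at a sink with reward 1.

**Lemma 3.** *On an event that is determined by the coins and has probability at least $0.95$, the following hold for every table.*

- *(a) If $\varphi$ is $b$-slow and $b\le1/8$, then $\sum_uw_u\varphi_u\le e^{22b}\varphi_t$ for all $t$.*
- *(b) For $t\ge t_1$, we have $\max_{u\ge0}w_u\le C\tau$ and $\sum_{u>t_0}w_u^2\ge\tau/36$.*
- *(c) $h_t\ge H/2$ for $t>t_0$.*

*Proof.* Let $t_0\le v<t$ and $D=\Lambda_t-\Lambda_v$. By Hoeffding's inequality and (A.3), the probability that $\sum_{v<u\le t}\tau_u\mathbb 1\{k_u=k\}<D/4-1$ is at most

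$$
\exp\Big(-\frac{2(D/4+1)^2}{5\sqrt\tau D}\Big)\le\exp\Big(-\frac2{5\sqrt\tau}\Big).
$$

By Condition 3 and a union bound, with probability at least $0.99$,

$$
\sum_{u\le v}w_u\le e^{1-(\Lambda_t-\Lambda_v)/4}\qquad\text{for all }k\text{ and }t_0\le v\le t\le N. \tag{A.4}
$$

(a) The claim is trivial for $t\le t_0$. Otherwise, draw $u$ with probabilities $w_u$ and put $Z=\Lambda_t-\Lambda_{u\vee t_0}$. By (A.4), $\mathbb P(Z\ge z)\le e^{1-z/4}$. Hence $\mathbb Ee^{bZ}\le1+8eb\le e^{22b}$, and $\varphi_u\le e^{bZ}\varphi_t$ gives the claim.

(b) By (A.4), the total weight of the times $u\le t_0$ is at most $e\,\tau^{1/(8\nu)}\le\tau$. For $u>t_0$,
$$w_u\le5f_u^2e^{1-(\Lambda_t-\Lambda_u)/4}\le5ef_t^2=5e\tau.$$
Next take $v=\max(t_0,t-\lceil8/\tau\rceil)$, so that $\Lambda_t-\Lambda_v\ge8$. The interval $(v,t]$ contains at most $9/\tau$ times and carries weight at least $1/2$. The Cauchy–Schwarz inequality gives the second claim.

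(c) The errors $H-Q^k_t$ at the sink are non-negative, and their maximum is non-increasing. At step $t$, their expected sum is multiplied by at most $1-\tau_t/(2H)$. By Markov's inequality, (c) fails with probability at most $4e^{-\Lambda_{t_0}/(2H)}\le4N^{-1/256}\le0.04$. ∎

We now fix coins in this event and fix one rule sequence. The weights and the $h_t$ are then deterministic. We write $\|\cdot\|$ for the $L^2$ norm over samples and seeds.

Put $p=C_1/H$ and $\rho=\gamma(1-p)$. Lemma 3(a) and (A.3) imply

$$
\sum_uw_uf_u^q\le Cf_t^q,\qquad\sum_{u\ge1}w_u^2f_u^q\le Cf_t^{q+2}\qquad(0\le q\le2). \tag{A.5}
$$

For every $(p/50)$-slow sequence $\varphi$, including $f$, Lemma 3(a) also gives

$$
\rho\sum_uw_u\varphi_u\le(1-p)e^{23p/50}\varphi_{t+1}\le(1-p/4)\varphi_{t+1}. \tag{A.6}
$$

### A.3 The Environment

Put $\sigma=H\sqrt{p\tau}$, $\Delta=\eta\sigma$ and $m=\lfloor H\rfloor$. There are three sinks, with rewards $1$, $-1$ and $0$. Their estimates are $h_t$, $-h_t$ and $0$.

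For each type $i\in\{-1,0,1\}$ there is a chain of states $(i,\ell)$, $1\le\ell\le m$. We identify $(i,0)$ with the zero sink. At $(i,\ell)$, action $a\in\{-1,1\}$ has reward $\mathcal N(ia\Delta,1)$. Independently of the reward, it leads to $(i,\ell-1)$ with probability $1-p$ and to each of the sinks $\pm1$ with probability $p/2$.

Thus $V^*(i,\ell)=|i|\Delta+\rho V^*(i,\ell-1)$. We have $V^*(0,m)=0$, and $\Gamma=V^*(\pm1,m)$ satisfies

$$
\frac{\Delta}{4p}\le\Gamma\le\frac\Delta p\le1, \tag{A.7}
$$

because $p\le1-\rho\le2p$ and $\rho^m\le1/2$.

A start state has two actions:

- The *good* action has reward 0 and leads to $(1,m)$ or $(-1,m)$ with equal probability.
- The *bad* action has reward $\gamma\Gamma/2$ and leads to $(0,m)$.

The action gap is $\gamma\Gamma/2$. The MDP consists of $R$ copies of the start state and its three chains, with $R$ chosen in Section A.5. The initial distribution is uniform on the start states. We first analyze one copy.

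Fix a chain state $s=(i,\ell)$ and an action $a$. Write $\mu=ia\Delta$ and $x_u=V_u(i,\ell-1)$. The targets are

$$
y_u=\mu+n_u+\gamma(1-|J_u|)x_u,\qquad n_u=z_u+\gamma h_uJ_u .
$$

Here $z_u$ is standard normal, and $J_u$ equals $\pm1$ with probability $p/2$ each and 0 otherwise. Since the chain is acyclic, the whole sequence $x=(x_u)$ is independent of the samples and seeds at $s$.

Define the common level $M=\rho\sum_{u\ge1}w_ux_u$. It depends on the table but not on the action, and

$$
Q_t^k(s,a)-M=(1-w_0)\mu+\sum_{u\ge1}w_u\big[n_u+\gamma(p-|J_u|)x_u\big]. \tag{A.8}
$$

**Lemma 4.** *At every chain state and every time,*

$$
\|Q^k_t(s,a)-M\|\le CH\sqrt p\,f_t,\qquad\|V_t(s)\|\le CHf_t/\sqrt p .
$$

*Proof.* The targets of both actions are bounded in absolute value by $1+|z_u(1)|+|z_u(-1)|+(H\vee|x_u|)$, and both actions have the same weights. Hence $\sup_t\|H\vee|V_t(i,\ell)|\|$ grows by at most 3 when $\ell$ increases by 1. It follows that $\|x_u\|\le4H$.

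The brackets in (A.8) are centered and orthogonal, with second moments at most $1+pH^2+16pH^2\le18pH^2$. Since $\Delta\le H\sqrt pf_t$, the first claim follows from (A.5).

Now suppose that $\|x_u\|\le Af_u$ for all $u$. By (2),
$$|V_{t+1}(s)|\le|M|+\sum_a|Q_t^{k}(s,a)-M|\qquad\text{for }k=j_{t+1}.$$
The first claim and (A.6) give $\|V_{t+1}(s)\|\le[(1-p/4)A+CH\sqrt p]f_{t+1}$. Induction on $\ell$ with $A=4CH/\sqrt p$ proves the second claim. ∎

### A.4 The Law of a Snapshot

Let $t\ge t_1$, so that $f_t=\sqrt\tau$. For each table and action at $s$, define

$$
X=\Big(Q_t^k(s,a)-M,\ \sum_{u\ge0}w_u(y_u-M)^2\Big),\qquad
X^\circ=\Big(\mu+\sum_{u\ge1}w_un_u,\ \sum_{u\ge1}w_un_u^2\Big).
$$

By (A.1), the snapshot $I_t(s)$ is a function of the vectors $X$, and this function is the same at all chain states.

Let $X^G$ be Gaussian with the mean and covariance of $X^\circ$. Its coordinates are independent because the $n_u$ are symmetric. Its law depends on the state only through the mean $\mu$ of the first coordinate. By Lemma 3 and (A.5), the variance of that coordinate satisfies

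$$
c\sigma^2\le\sum_{u\ge1}w_u^2(1+\gamma^2ph_u^2)\le C\sigma^2. \tag{A.9}
$$

**Lemma 5.** *The joint law of the vectors $X$ at $s$ is within total variation distance $H^C\tau^{1/80}$ of the law of independent vectors $X^G$.*

*Proof.* There are at most four vectors. They use disjoint samples, so they are independent given $x$. It suffices to bound, for one of them, the expected total variation distance between its conditional law given $x$ and the law of $X^G$.

*Step 1: $X$ is close to $X^\circ$.* By (A.8), the first coordinate of $X-X^\circ$ is

$$
-w_0\mu+\gamma\sum_{u\ge1}w_u(p-|J_u|)x_u .
$$

With $b_u=\mu+\gamma(1-|J_u|)x_u-M$, the second coordinate is

$$
w_0M^2+2\sum_{u\ge1}w_un_ub_u+\sum_{u\ge1}w_ub_u^2 .
$$

Lemma 4 gives $\|x_u\|,\|b_u\|\le H^Cf_u$ and $\|M\|\le H^C\sqrt\tau$. The terms $(p-|J_u|)x_u$ are orthogonal. So are the terms $n_ub_u$: given $x$ and all $|J_u|$, the $n_u$ are independent and centered, with variances at most $1+H^2$. Therefore (A.5) and Lemma 3(b) yield
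$$\mathbb E|X-X^\circ|\le H^C\tau.$$

Let $\omega^2=\sum_{u\ge1}w_u^2$ and $a_u=w_u/\omega$ for $u\ge1$. Then $\omega\ge\sqrt\tau/6$, $\sum a_u^2=1$ and $\max a_u\le C\sqrt\tau\le1/4$. By (A.5), $\mathbb E\sum a_u^2|x_u|\le H^C\sqrt\tau$. Markov's inequality shows that, except with probability $H^C\tau^{1/4}$,

$$
\mathbb E\big[\,|X-X^\circ|\ \big|\ x\big]\le\tau^{3/4},\qquad|M|+\sum a_u^2|x_u|\le1 .
$$

Fix such an $x$. Let $\chi$ be the conditional characteristic function of $(X-\mathbb EX^\circ)/\omega$, and let $\chi^G$ be that of $(X^G-\mathbb EX^\circ)/\omega$.

*Step 2: low frequencies.* Replacing $X$ by $X^\circ$ changes $\chi(\theta)$ by at most $6|\theta|\tau^{1/4}$. The centered summands $(n_u,\,n_u^2-\mathbb En_u^2)$ of $X^\circ$ are independent, with third absolute moments at most $CH^6$. By Taylor's formula, replacing them one at a time by Gaussians with the same covariance costs at most $CH^6|\theta|^3\sum a_u^3$. Hence

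$$
|\chi(\theta)-\chi^G(\theta)|\le H^C\tau^{1/4}(|\theta|+|\theta|^3). \tag{A.10}
$$

*Step 3: high frequencies.* For $Y\sim\mathcal N(y,1)$ and real $\alpha,\beta$,

$$
\big|\mathbb Ee^{\mathrm i(\alpha Y+\beta Y^2)}\big|=(1+4\beta^2)^{-1/4}\exp\Big(-\frac{(\alpha+2\beta y)^2}{2+8\beta^2}\Big).
$$

Given also the $J_u$, the variables $y_u-M$ are independent unit-variance normals. The $a_u^2$-weighted average of their means has absolute value at most $2H$.

Apply the formula with $(\alpha,\beta)=a_u(\theta_1,\theta_2)$ and multiply over $u$. Since $a_u^2\le1/16$, concavity gives $\log(1+4a_u^2\theta_2^2)\ge16a_u^2\log(1+\theta_2^2/4)$. Using Jensen's inequality in the exponent, we obtain

$$
|\chi(\theta)|\le\Big(1+\frac{\theta_2^2}4\Big)^{-4}\exp\Big(-\frac{(|\theta_1|-4H|\theta_2|)_+^2}{2+8\theta_2^2}\Big). \tag{A.11}
$$

Also $|\chi^G(\theta)|\le e^{-|\theta|^2/2}$, since $n_u$ and $n_u^2$ both have variance at least 1.

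*Step 4: inversion.* For $T\ge1$, consider the box $\{|\theta_2|\le T,\ |\theta_1|\le8HT^2\}$. The integral of (A.11) over $|\theta_2|>T$ is at most $CH/T$. On the rest of the complement of the box, the exponential factor is at most $e^{-\theta_1^2/(40T^2)}$, and the integral is at most $C/T$. The same bound holds for $\chi^G$. Inside the box, (A.10) integrates to at most $H^CT^9\tau^{1/4}$.

Take $T=\tau^{-1/40}$. By Fourier inversion, the two densities differ by at most $H^C\tau^{1/40}$ everywhere. By Chebyshev's inequality, the Gaussian law puts mass at most $H^C/\varrho^2$ outside the disc of radius $\varrho$. The total variation distance is therefore at most $H^C(\varrho^2\tau^{1/40}+\varrho^{-2})$. Choosing $\varrho^2=\tau^{-1/80}$ completes the proof. ∎

Let $\psi_{t+1}(s)$ be $V_{t+1}(s)$ minus the mean of the two entries $Q_t^{j_{t+1}}(s,\cdot)$. By (2), it is a function of the snapshot and the seed. Its absolute value is at most half the distance between these two entries. Define

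$$
d_t(\ell)=\tfrac12\mathbb E\psi_t(1,\ell)+\tfrac12\mathbb E\psi_t(-1,\ell)-\mathbb E\psi_t(0,\ell).
$$

**Lemma 6.** *If $\eta$ is below an absolute constant, then $|d_{t+1}(\ell)|\le C\eta^2\sigma$ for $t_1\le t<N$.*

*Proof.* Let $\psi^G$ be the same function evaluated at the vectors $X^G$. By Lemma 4 and (A.9), $\|\psi\|+\|\psi^G\|\le C\sigma$. A maximal coupling, the Cauchy–Schwarz inequality and Lemma 5 give

$$
|\mathbb E\psi-\mathbb E\psi^G|\le H^C\tau^{1/160}\sigma\le\eta^2\sigma .
$$

In the Gaussian model, the types $\pm1$ are opposite translates of type 0. By (A.9), the squared Mahalanobis length $A$ of the translation is at most $C\eta^2\le1$. The equal mixture of the two translates has $\chi^2$-divergence $\cosh A-1\le A^2$ from type 0. By the Cauchy–Schwarz inequality, the Gaussian counterpart of $d_{t+1}(\ell)$ is at most $C\sigma A$ in absolute value. ∎

### A.5 Accumulation Along the Chains

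Put $\varphi_t=\exp\big((p/50)(\Lambda_{t_1}-\Lambda_{t\vee t_0})\big)$. For $t\le t_1$ we have $f_{t-1}\le2\sqrt\tau\varphi_t$. Using Lemma 4 for $t\le t_1$ and Lemma 6 afterwards,

$$
|d_t(\ell)|\le C\sigma(\eta^2+\varphi_t)\qquad\text{for all }t.
$$

Define the expected estimated advantage

$$
G_t(\ell)=\tfrac12\mathbb EV_t(1,\ell)+\tfrac12\mathbb EV_t(-1,\ell)-\mathbb EV_t(0,\ell).
$$

By (A.8), the mean of the two entries at a chain state has expectation $\mathbb EM$. With the weights of table $j_{t+1}$, it follows that

$$
G_{t+1}(\ell)=\rho\sum_{u\ge1}w_uG_u(\ell-1)+d_{t+1}(\ell),\qquad G_t(0)=0.
$$

The sequence $\eta^2+\varphi_t$ is $(p/50)$-slow. Induction on $\ell$ with (A.6) gives

$$
|G_t(\ell)|\le\frac{C\sigma}p(\eta^2+\varphi_t). \tag{A.12}
$$

For $t\ge N/2$, we have $\Lambda_t-\Lambda_{t_1}\ge N\tau/5\ge H/1280$, and so $\varphi_t\le e^{-cC_1}$. Let $Z$ be the value of $\hat Q$ for the good action at the start state minus its value for the bad action. Then $\mathbb EZ$ is a convex combination of terms

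$$
\gamma\sum_{u\ge1}w_u\Big(G_u(m)-\frac\Gamma2\Big)\le\gamma\Big[\frac{C\sigma}p\big(\eta^2+e^{-cC_1}\big)-\frac{3\Gamma}8\Big],
$$

where we used (A.12), Lemma 3(a) and $w_0\le1/4$.

Now fix first $\eta$ and then $C_1$ so that $C(\eta^2+e^{-cC_1})\le\eta/32$. By (A.7), $\mathbb EZ\le-\gamma\Gamma/4$. Lemma 4 and (A.5) give $\|Z\|\le\Gamma+C\sigma/p\le C\Gamma/\eta$. Hence

$$
\mathbb P(Z<0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c_1
$$

for an absolute constant $c_1>0$.

### A.6 Removing the Tuner

For fixed coins and a fixed rule sequence, the $R$ copies are independent. By Hoeffding's inequality, the bad action is strictly preferred in at least $c_1R/2$ copies, except with probability $e^{-c_1^2R/2}$.

Take $R=\lceil2(B+3)/c_1^2\rceil$. By a union bound, with conditional probability at least $0.95$ this holds for all sequences in $\mathcal G$ at once. The tuned run coincides with the run of one of these sequences on the same samples, coins and seeds.

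Together with Lemma 3, we conclude that with probability at least $0.9$ the loss is at least $c_1\gamma\Gamma/4$ and the value error is at least $\gamma\Gamma/4$. Finally, (A.7) and (A.2) give

$$
\Gamma\ge\frac{\eta H^{3/2}\sqrt\tau}{4\sqrt{C_1}}\ge\frac{\eta}{64\sqrt{C_1}}\cdot\frac{H^2}{\sqrt N}.
$$

The MDP has $R(3m+1)+3\le C_0H(B+1)$ states. ∎

## Appendix B. Proof of Theorem 2

Inequalities between tables are entrywise. Put $q=1-\lambda/2$, which is at least $3/4$ under Condition 2. Define

$$
\varsigma(s,a)=\gamma\sqrt{\operatorname{Var}_{s'\sim P(\cdot\mid s,a)}V^*(s')}+\sqrt H .
$$

The first lemma is a form of the total-variance bound of Azar et al. (2013) that holds for all actions at once.

**Lemma 7.** *There is a function $F:\mathcal S\to[0,14H^{3/2}]$ with $F(s)\ge\varsigma(s,a)+\gamma PF(s,a)$ for all $(s,a)$.*

*Proof.* Let $W=H-V^*\in[0,2H]$. From $V^*(s)\ge-1+\gamma PV^*(s,a)$ we get $\gamma PW\ge(W(s)-2)_+$, and hence $(\gamma PW)^2\ge W(s)^2-8H$. Therefore

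$$
\gamma^2\operatorname{Var}V^*\le\gamma P(W^2)-W(s)^2+8H .
$$

Since $\sqrt x\le x/\sqrt H+\sqrt H$ for $x\ge0$, this gives
$$\varsigma\le\frac{\gamma P(W^2)-W(s)^2+10H}{\sqrt H}.$$
The function $F=(14H^2-W^2)/\sqrt H$ has the required properties. ∎

**Lemma 8.** *Let $\lambda\le\tau/H$ and $b\ge0$. Suppose that $\|X_0\|_\infty\le H$ and that, for $1\le t\le T$,*

$$
X_t=(1-\tau)X_{t-1}+\tau(\gamma PD_{t-1}+\zeta_t),\qquad|D_{t-1}(s)|\le\max_a|X_{t-1}(s,a)| .
$$

*If $Z_t=\sum_{u=1}^t\tau(1-\tau)^{t-u}\zeta_u$ satisfies $|Z_t|\le b\varsigma+8q^t$ for $t\le T$, then*

$$
\|X_t\|_\infty\le14bH^{3/2}+24Hq^t\qquad(t\le T).
$$

*Proof.* The difference $Y_t=X_t-Z_t$ obeys $Y_t=(1-\tau)Y_{t-1}+\tau\gamma PD_{t-1}$. We claim that $|Y_t|\le b\gamma PF+16Hq^t$. This holds at $t=0$.

If it holds at $t$, Lemma 7 gives $|X_t(s,a)|\le bF(s)+(16H+8)q^t$, which implies the stated bound at $t$. Moreover,

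$$
|Y_{t+1}|\le b\gamma PF+\big[16H(1-\tau)+\tau\gamma(16H+8)\big]q^t\le b\gamma PF+16H\Big(1-\frac{\tau}{2H}\Big)q^t .
$$

Since $1-\tau/(2H)\le q$, the claim holds at $t+1$. ∎

We extend the run to step $N+1$ for the analysis only.

*Step 1: concentration.* Put $\beta_t=\sqrt H+100Hq^t$. The noise $\xi_t$ is the sum of three martingale differences:

- the reward noise;
- the term $\gamma[V^*(s'_t)-PV^*]$;
- the same term with $V_t-V^*$ in place of $V^*$.

Let $\tilde\xi_t$ be this sum with the third term multiplied by $\mathbb 1\{\|V_t-V^*\|_\infty\le\beta_t\}$. The modified term is a martingale difference bounded by $2\beta_t$.

For $\theta\in\{\lambda,\tau\}$ we have $(1-\theta)/q\le1-\theta/2$. It follows that

$$
\sum_{u\le t}\theta(1-\theta)^{t-u}q^u\le2q^t,\qquad\sum_{u\le t}\theta^2(1-\theta)^{2(t-u)}\beta_u^2\le C\theta\beta_t^2 . \tag{B.1}
$$

Apply the sub-Gaussian tail bound, Bernstein's inequality and Azuma's inequality to the three terms, respectively. With probability at least $1-\delta$, for all $(s,a)$, all $t\le N+1$ and both values of $\theta$,

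$$
\Big|\sum_{u=1}^t\theta(1-\theta)^{t-u}\tilde\xi_u\Big|\le C\sqrt{\theta L}\,(\varsigma+Hq^t)+C\theta LH\le C_2\sqrt{\theta L}\,\varsigma+q^t. \tag{B.2}
$$

Here $C_2$ is absolute, and the last inequality uses $\theta LH^2\le c$ with $c$ small. We work on this event.

*Step 2: two recursions.* By (5), $X_t=\bar Q_t-Q^*$ satisfies the recursion of Lemma 8 with $D_t=\bar V_t-V^*$ and $\zeta_t=e_t$.

Subtract (5) at time $t-1$ from the update of $Q_t$. This shows that $X'_t=Q_t-\bar Q_{t-1}$ satisfies the same recursion with $D'_t=V_{t+1}-\bar V_{t-1}$ and $\zeta'_t=\xi_t-e_{t-1}$. The required bound on $D'_t$ follows from (4):

$$
|D'_t(s)|=\frac{|\bar V_t(s)-\bar V_{t-1}(s)|}\lambda\le\max_a\frac{|\bar Q_t(s,a)-\bar Q_{t-1}(s,a)|}{\lambda}=\max_a|X'_t(s,a)| .
$$

*Step 3: induction.* Suppose that $\|V_u-V^*\|_\infty\le\beta_u$ for all $u\le T$, where $T\le N+1$. This holds for $T=1$. Then $\xi_u=\tilde\xi_u$ for $u\le T$, and (B.2) gives

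$$
|e_t|\le C_2\sqrt{\lambda L}\,\varsigma+2q^t\qquad(t\le T). \tag{B.3}
$$

By (B.1)–(B.3), Lemma 8 applies to $X$ with $b=C_2\sqrt{\lambda L}$ and to $X'$ with $b=2C_2\sqrt{\tau L}$. Thus, for $t\le T$,

$$
\|X_t\|_\infty\le14C_2\sqrt{\lambda LH^3}+24Hq^t,\qquad\|X'_t\|_\infty\le28C_2\sqrt{\tau LH^3}+24Hq^t. \tag{B.4}
$$

Since $V_{T+1}-V^*=D'_T+D_{T-1}$ and $q\ge3/4$, we obtain

$$
\|V_{T+1}-V^*\|_\infty\le42C_2\sqrt{\tau LH^3}+100Hq^{T+1}\le\beta_{T+1}
$$

for small $c$. So (B.3) and (B.4) hold for all $t\le N+1$.

As $q^N\le N^{-2}$ and $\lambda\le4L/N$, the first inequality in (B.4) proves the bound on $\|\bar Q_N-Q^*\|_\infty$.

*Step 4: the greedy policy.* Equation (5) at time $N+1$ reads

$$
r+\gamma P\bar V_N-\bar Q_N=\frac\lambda\tau X'_{N+1}-e_{N+1}.
$$

Let $P^\pi$ be the transition matrix on state-action pairs under $\pi$. Since $\pi$ is greedy for $\bar Q_N$,

$$
Q^\pi-\bar Q_N=(I-\gamma P^\pi)^{-1}\Big(\frac\lambda\tau X'_{N+1}-e_{N+1}\Big).
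$$

The inverse is a non-negative matrix with row sums $H$. By Lemma 7, it maps $\varsigma$ to a vector bounded by $14H^{3/2}$. Hence (B.3) and (B.4) give

$$
\|Q^\pi-\bar Q_N\|_\infty\le C\sqrt{\lambda LH^3}\,\Big(1+H\sqrt{\lambda/\tau}\Big)+CHq^N .
$$

If $\tau\ge H^2\lambda$, this is at most $CH^{3/2}L/\sqrt N$. The inequality
$$\|V^*-V^\pi\|_\infty\le\|Q^*-\bar Q_N\|_\infty+\|\bar Q_N-Q^\pi\|_\infty$$
completes the proof. ∎
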